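# Margin Thresholds for Learning Top-K Prompt Decoders via Virtual Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt decoder scores a response by how well its Top-$K$ sparse code predicts the prompt. Lu et al. (2026) compare the trained decoder with an ideal, artifact-free one. Their analysis needs a Top-$K$ margin $\delta$ so large that artifacts of scale $\sigma$ rarely change the selected coordinates. We determine how far this requirement can be relaxed as the dictionary size $k$ grows. The critical number of responses per prompt is

$$M^*=\frac{\sigma^2}{2\delta^2}\Big(\sqrt{\log k}+\sqrt{\log K}\Big)^2 .$$

Assume Gaussian artifacts of unknown covariance, $M\ge2$ responses per prompt, $K\le k/2$, polynomially bounded moments and conditioning, and access to the encoder's pre-activations. For any fixed $\gamma\in(0,1)$, polynomially many prompts suffice to learn the ideal decoder if $M\ge(1+\gamma)M^*$. If $M\le(1-\gamma)M^*$ and $K\to\infty$, every estimator needs superpolynomially many in the worst case, even for constant error. It needs $\exp(k^{\Omega(1)})$ when $K=k^{\Omega(1)}$. The critical margin is half of that needed to recover the support of one prompt's code. For bounded $K$, polynomial learning is possible exactly when $M=\Omega(M^*)$. These conclusions extend to all sub-Gaussian artifacts when $\sigma/\delta\to\infty$.

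## 1 Introduction

Reward models for language models can learn to favor length or flattery over answering the question. The CARP framework of Lu et al. (2026) counters this with a linear decoder that reconstructs the prompt embedding from a Top-$K$ code of the response (Makhzani and Frey, 2014). The decoder is trained on $N$ prompts with $M$ responses each. Its theoretical target is the *ideal decoder*, which would be fitted if responses carried no artifacts.

However, the stated error bound contains the probability that an artifact *flips* the Top-$K$ selection. This probability is bounded by $2k\exp(-\delta^2/8\sigma^2)$, so the guarantee requires $\delta>\sigma\sqrt{8\log k}$. Averaging the responses to a prompt reduces the noise. Even then, removing all flips is an exact support recovery problem, which takes about $4M^*$ responses (Butucea et al., 2018).

A learner need not remove the flips. The decoder is a population quantity, and errors on individual prompts might be corrected by pooling many prompts. The difficulty is that the ideal code is a discontinuous function of $k$ hidden coordinates, observed through noise of unknown law.

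We locate the point at which pooling stops working. Throughout, $K\le k/2$, the learner sees pre-activations, and moments and conditioning are polynomially bounded. Our contributions are as follows.

- **A lower bound for every estimator.** If $M\le(1-\gamma)M^*$, constant error requires $k^{\Omega(\sqrt{\min(K,k^c)})}$ prompts, where $c=c(\gamma)>0$. This holds even for isotropic Gaussian artifacts of known variance.
- **An estimator that meets the threshold.** For Gaussian artifacts of unknown covariance, $M\ge\max\{2,(1+\gamma)M^*\}$ allows any inverse-polynomial accuracy from polynomially many prompts. General sub-Gaussian artifacts require at most $O(\log k)$ further responses.
- **A different answer for bounded $K$.** For Gaussian artifacts and $M\ge2$, any constant fraction of $M^*$ is enough, and a vanishing fraction is not.
- **Virtual replicates.** A product of boundedly many expectations, each of a statistic of $n$ samples, can be estimated almost without bias from little more than $n$ samples. The variance is polynomial in the inverse bias and does not depend on the dimension.

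## 2 Related Work

**Prompt Decoding and Support Recovery.** The model, margin condition and ideal decoder are those of Lu et al. (2026), who give no lower bound. In the Gaussian sequence model with noise level $\tau$, Butucea et al. (2018) place the transition for exact support recovery at signal size $\tau(\sqrt{2\log(k-K)}+\sqrt{2\log K})$. With $\tau=\sigma/\sqrt M$, this is $M\sim4M^*$. Their question concerns one vector, whereas ours concerns a population of vectors.

**Learning from Noisy Populations.** The closest lower bounds are for population recovery, where a distribution on bit strings is learned through known, independent noise (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). For bit flips, the complexity is stretched-exponential in the dimension. The hard instances there vary the Hamming weight, whereas a Top-$K$ margin requires exactly $K$ coordinates above a gap. This constraint changes the answer, as our bounded-$K$ result shows. In one dimension, Aragam and Tai (2023) prove superpolynomial dependence on the accuracy for separated nonparametric Gaussian mixtures. Our lower bound concerns the dimension and holds at constant accuracy.

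**Techniques.** The lower bound uses the dual witness for the approximate degree of OR (Nisan and Szegedy, 1994; Špalek, 2008; Bun and Thaler, 2013), read as bounded indistinguishability (Bogdanov et al., 2016). It also uses the clone argument for shuffled data (Feldman et al., 2021). The upper bound extrapolates in a resampling parameter, in the spirit of Good and Toulmin (1956) and Cook and Stefanski (1994). Contractivity of noise operators at complex parameters is classical (Stein, 1970; Weissler, 1979), and complex analysis is an established tool for such estimation problems (Moitra and Saks, 2013; Polyanskiy and Wu, 2019). We prove the forms we need.

## 3 Learning the Ideal Decoder

### 3.1 Prompt–Response Model

**Setup.** We use the additive model of Lu et al., with encoder matrix $P\in\mathbb R^{k\times d}$ and $1\le K\le k/2$.

- **Prompts:** $x_1,\dots,x_N\in\mathbb R^{d_x}$ are i.i.d.
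- **Signal:** $s=Pf(w(x))\in\mathbb R^k$ is an unknown function of the prompt.
- **Artifacts:** given $x_i$, the vectors $\xi_{ij}=Pg(z_{ij})$, $j\le M$, are i.i.d. Data for different prompts are independent.
- **Observations:** the learner sees $x_i$ and the pre-activations $v_{ij}=s_i+\xi_{ij}$. These determine the codes $u_{ij}=\mathrm{TopK}(v_{ij})$.

**Assumption 1 (Sub-Gaussian Artifacts).** For each coordinate $r$ and all real $t$, $\mathbb E[e^{t\xi_r}\mid x]\le e^{\sigma^2t^2/2}$. In particular, $\mathbb E[\xi\mid x]=0$.

**Assumption 2 (Margin).** Each signal has a set $J$ of $K$ coordinates with $|s_r|\ge|s_t|+\delta$ for all $r\in J$ and $t\notin J$.

We call the coordinates in $J$ *active*, and rescale so that $\delta=1$.

**Definition 1 (Ideal Decoder).** Put $\chi_r=\mathbf 1\{r\in J\}$ and $u^{(0)}_r=s_r\chi_r$. Define

$$\Sigma^{(0)}_{xu}=\mathbb E[xu^{(0)\top}],\qquad \Sigma^{(0)}_{uu}=\mathbb E[u^{(0)}u^{(0)\top}],$$

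$$L^{(0)}=\Sigma^{(0)}_{xu}(\Sigma^{(0)}_{uu})^{-1},\qquad b^{(0)}=\mathbb Ex-L^{(0)}\mathbb Eu^{(0)}.$$

**Definition 2 (Model Classes).** For $A\ge3$, the class $\mathcal S_A$ consists of the models satisfying Assumptions 1 and 2 in which each of

$$d_x,\quad \sigma,\quad \mathbb E\|x\|_2^4,\quad \mathbb E\|s\|_2^4,\quad 1/\lambda_{\min}(\Sigma^{(0)}_{uu})$$

is at most $k^A$. In the subclass $\mathcal G_A$, the artifact is independent of $x$ and has law $\mathcal N(0,\Gamma)$ for an unknown $\Gamma$. The learner knows $k,K,\sigma$ and $A$.

### 3.2 Virtual Replicates

Deciding whether one given coordinate $r$ is active is easier than finding all of $J$. If $r$ is active, then $k-K$ coordinates lie at least $\delta$ below it. Otherwise, $K$ coordinates lie at least $\delta$ above it. The two cases are $2\delta$ apart, which explains the factor of four between $M^*$ and exact recovery.

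Just above $M^*$, the resulting test errs with probability $k^{-c}$ for a small $c$. This is too inaccurate for inverting a $k\times k$ moment matrix. A majority vote over independent repetitions would be accurate enough, but it would multiply $M$. We only need the *expectation* of that vote, and the next result provides it.

**Proposition 1 (Virtual Replicates).** *For each integer $m\ge2$ and $\beta\in(0,1)$, there is a constant $C$ with the following property. Let $0<\epsilon\le1/2$ and $M\ge(1+\beta)n+C\log(1/\epsilon)$. For any real functions $f_1,\dots,f_m$ of $n$ samples, there is a randomized statistic $Y$ of $M$ samples such that, under i.i.d. sampling from any law $Q$ with all $f_l\in L^{2m}(Q^n)$,*

$$\Big|\mathbb EY-\prod_l\mathbb Ef_l\Big|\le\epsilon\prod_l\|f_l\|_{2m},\qquad \|Y\|_2\le\epsilon^{-C}\prod_l\|f_l\|_{2m}.$$

The statistic evaluates the $f_l$ on heavily overlapping subsamples and extrapolates to zero overlap.

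### 3.3 Theoretical Analysis of the Threshold

Theorem 1 shows that the threshold can be reached, and Theorem 2 shows that it cannot be crossed. The proofs are in Appendices A and B.

**Theorem 1 (Learning above the Threshold).** *Fix $A\ge3$ and $\gamma\in(0,1)$. There are $C,k_0$ such that, for $k\ge k_0$, an estimator using at most $k^C$ prompts achieves*

$$\|\widehat L-L^{(0)}\|_{\rm op}+\|\widehat b-b^{(0)}\|_2\le k^{-A}$$

*with probability at least $1-k^{-A}$, in each of these cases:*

*(a) over $\mathcal G_A$, if $M\ge\max\{2,(1+\gamma)M^*\}$;*

*(b) over $\mathcal S_A$, if $M\ge(1+\gamma)M^*+C\log k$.*

*If $K\le A$, then $(1+\gamma)M^*$ may be replaced by $\gamma M^*$ in both cases.*

**Theorem 2 (Hardness below the Threshold).** *Fix $\gamma\in(0,1)$. There are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $1\le M\le(1-\gamma)M^*$, and*

$$N\le k^{c\sqrt W},\qquad W=\min\Big\{\max\big(K,\sqrt{M^*/M}\big),\,k^c\Big\}.$$

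*For every estimator, there is a model satisfying Assumptions 1 and 2 in which*

$$\|L^{(0)}\|_{\rm op}\le1.1\qquad\text{and}\qquad \Pr\big(\|\widehat L-L^{(0)}\|_{\rm op}\ge0.9\big)\ge0.4 .$$

*The model has $P=I$, artifacts $\mathcal N(0,\sigma^2I)$ independent of $x\in[-1,1]^2$, $\|s\|_2^4\le k^3$, and $\lambda_{\min}(\Sigma^{(0)}_{uu})\ge K/(4k)$. In particular, it lies in $\mathcal G_A$ whenever $\sigma\le k^A$.*

Now let $K,M,\sigma$ depend on $k$, with $\sigma\le k^{O(1)}$. Call the decoder *learnable* if, for every sufficiently large $A$, polynomially many prompts give the guarantee of Theorem 1.

**Corollary 1 (Characterization).** *Consider Gaussian artifacts and $M\ge2$.*

1. *If $K\to\infty$, the decoder is learnable when $\liminf M/M^*>1$, and is not learnable when $\limsup M/M^*<1$.*
2. *If $K$ is bounded, the decoder is learnable if and only if $\liminf M/M^*>0$.*

*If $\sigma/\delta\to\infty$, both statements also hold for the sub-Gaussian classes $\mathcal S_A$.*

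*Proof.* The positive statements follow from Theorem 1, since $\log k=o(M^*)$ when $\sigma/\delta\to\infty$. In the negative cases, Theorem 2 applies along a subsequence on which $W\to\infty$. ∎

## 4 Consequences for CARP

**Required Margin.** The table compares leading-order margins for Gaussian artifacts, $M\ge2$ and $K\to\infty$.

| Requirement | Margin $\delta/\sigma$ |
|---|---|
| Flip bound of Lu et al. | $\sqrt{8\log k}$ |
| The same bound after averaging responses | $\sqrt{8\log k/M}$ |
| Exact support recovery for one prompt | $2(\sqrt{\log k}+\sqrt{\log K})/\sqrt{2M}$ |
| **Learning the decoder (Corollary 1)** | $(\sqrt{\log k}+\sqrt{\log K})/\sqrt{2M}$ |

The published margin can therefore be reduced by a factor between $2\sqrt M$ and $4\sqrt M$, depending on $K$, and no further. For illustration, CARP uses $k=131072$, $K=192$ and $M=4$. Its flip bound becomes nontrivial near $\delta=10\sigma$, while our asymptotic formula gives about $2\sigma$.

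**Prompts versus Responses.** The sample-size condition of Lu et al. involves only the product $NM$. Near the threshold, the two factors cannot be exchanged. When $K\to\infty$, no polynomial number of extra prompts compensates for lowering $M$ from $1.01M^*$ to $0.99M^*$.

**Least Squares.** The estimator must change even when there are no flips. Take $k=2$ and $K=1$. Let $x=s$ be uniform on $\{\pm e_1,\pm e_2\}$, and let $\xi$ be uniform on $\{\pm1/4\}^2$. No flip occurs and $L^{(0)}=I$, yet least squares on the noisy codes converges to $\frac{16}{17}I$. Theorem 1 of Lu et al. therefore needs an additional term for this classical attenuation bias. We do not use that theorem.

## 5 Conclusion and Future Discussion

For Gaussian artifacts, at least two responses and growing $K$, the ideal decoder becomes polynomially learnable at half the margin of exact support recovery. Below that margin, the number of prompts can be stretched-exponential in the dictionary size. The behavior at $M=(1+o(1))M^*$ and the exact sample complexity on either side remain open.

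## 6 Limitations

First, the exponents $C$ and $c$ are not optimized. We do not propose the estimator for practical use, and we report no experiments.

Second, the upper bound uses pre-activations, which CARP computes before sparsifying, and a fourth-moment bound on the signal. It does not cover learners that see only the codes. The lower bound does cover them.

Third, for non-Gaussian artifacts with bounded $\sigma/\delta$, the term $C\log k$ leaves a gap between the bounds.

Finally, the lower bound is a worst case over maps from prompts to signals. Additional structure in that map could make learning easier.

## References

- B. Aragam and W. M. Tai. 2023. Tight bounds on the hardness of learning simple nonparametric mixtures. *COLT*.
- A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- M. Bun and J. Thaler. 2013. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*.
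- C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. 2018. Variable selection with Hamming loss. *Annals of Statistics*.
- J. Cook and L. Stefanski. 1994. Simulation-extrapolation estimation in parametric measurement error models. *JASA*.
- A. De, R. O'Donnell, and R. Servedio. 2017. Sharp bounds for population recovery. arXiv:1703.01474.
- V. Feldman, A. McMillan, and K. Talwar. 2021. Hiding among the clones. *FOCS*.
- I. J. Good and G. Toulmin. 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.
- Y. Lu, Z. Yang, L. Pan, and Z. Chu. 2026. Robust reward modeling for large language models via causal decomposition. arXiv:2604.13833.
- A. Makhzani and B. Frey. 2014. k-sparse autoencoders. *ICLR*.
- A. Moitra and M. Saks. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.
- N. Nisan and M. Szegedy. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity*.
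- Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. *COLT*.
- Y. Polyanskiy and Y. Wu. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- R. Špalek. 2008. A dual polynomial for OR. arXiv:0803.4516.
- E. Stein. 1970. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton.
- F. Weissler. 1979. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *Journal of Functional Analysis*.

## A Derivation of the Upper Bound

In both appendices, $k$ is sufficiently large and

$$\ell=\sqrt{2\log k},\qquad \kappa=\sqrt{2\log K},\qquad M^*=\sigma^2(\ell+\kappa)^2/4 .$$

### A.1 Virtual Replicates

For a function of $n$ samples from $Q$, let $E_i$ integrate out the $i$th argument. Put $T_z=\prod_{i\le n}(zI+(1-z)E_i)$.

**Lemma 1 (Complex Contraction).** *For each $m\ge2$, there is $\rho\in(0,1)$ with the following property. Let $\Omega$ be the interior of the convex hull of $\{|z|\le\rho\}\cup\{1\}$. For all $Q$, $n$ and $z\in\Omega$, the operator $T_z$ is a contraction on complex $L^m(Q^n)$.*

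**Proof of Lemma 1.** Let $\Psi(w)=|1+w|^m-1-m\operatorname{Re}w$. Strict convexity gives $\Psi(w)>0$ for $w\ne0$. Near zero,

$$\Psi(w)=\tfrac m2|w|^2+\tfrac{m(m-2)}2(\operatorname{Re}w)^2+O(|w|^3),$$

and $\Psi(w)\sim|w|^m$ at infinity. Hence $\Psi(w)/(|w|^2+|w|^m)$ lies between two positive constants. For small $\rho$, it follows that $\Psi(zw)\le\Psi(w)$ whenever $|z|\le\rho$.

Thus $\mathbb E|1+zX|^m\le\mathbb E|1+X|^m$ for every centered complex $X$. Scaling gives

$$\|\mathbb Ef+z(f-\mathbb Ef)\|_m\le\|f\|_m,$$

where the case $\mathbb Ef=0$ is immediate. The set of $z$ satisfying this inequality is convex and contains $1$, so it contains $\Omega$. By Fubini's theorem, each factor of $T_z$ is a contraction. ∎

**Lemma 2 (Extrapolation).** *Fix $\Omega$ as above and $z_0\in(0,1)$. There is $C_1$ such that, for each $0<\epsilon\le1/2$, there are finitely many nodes $z_j\in[z_0,1)$ and real weights $\mu_j$ with $\sum_j|\mu_j|\le\epsilon^{-C_1}$ and*

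$$\Big|H(0)-\sum_j\mu_jH(z_j)\Big|\le\frac\epsilon2\sup_\Omega|H|$$

*for every bounded holomorphic $H$ on $\Omega$.*

**Proof of Lemma 2.** Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry under conjugation, it maps $[0,1)$ increasingly onto $[0,1)$. Fix $0<\alpha_0<\alpha_1<1$ with $\varphi(\alpha_0)\ge z_0$. For $1\le j\le D$, define

$$t_j=\alpha_0+\frac{j(\alpha_1-\alpha_0)}D,\qquad z_j=\varphi(t_j),$$

$$\mathcal B(t)=\prod_j\frac{t-t_j}{1-t_jt},\qquad \mu_j=-\frac{\mathcal B(0)}{t_j\mathcal B'(t_j)}.$$

For $\alpha_1<r<1$, the residue theorem gives

$$H(0)-\sum_j\mu_jH(z_j)=\frac1{2\pi i}\oint_{|t|=r}\frac{\mathcal B(0)H(\varphi(t))}{t\,\mathcal B(t)}\,dt .$$

Since $|\mathcal B|=1$ on the unit circle, letting $r\to1$ bounds this by $\alpha_1^D\sup_\Omega|H|$. Moreover,

$$|\mathcal B'(t_j)|\ge\Big(\frac{\alpha_1-\alpha_0}D\Big)^{D-1}(j-1)!\,(D-j)!,$$

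so $\sum_j|\mu_j|\le\alpha_0^{-1}(2e/(\alpha_1-\alpha_0))^D$. Take the least $D$ with $\alpha_1^D\le\epsilon/2$. ∎

**Proof of Proposition 1.** Write $F=\prod_l\|f_l\|_{2m}$.

**Step 1 (The overlap polynomial).** Define $H(z)=\mathbb E\prod_lT_zf_l$. This is a polynomial with $H(0)=\prod_l\mathbb Ef_l$. Hölder's inequality and Lemma 1 give $|H|\le F$ on $\Omega$. Apply Lemma 2 with $z_0=1-\beta/(2m)$, and set $C=C_1+2$.

**Step 2 (Sampling at a node).** Make $m$ copies of the first $n$ samples. Independently at each position of each copy, keep the sample with probability $z_j$. Otherwise, replace it with a sample not yet used for this node. Call the resulting lists $V^{(1)},\dots,V^{(m)}$.

With unlimited samples, the lists are conditionally independent given the first $n$ samples. Therefore $\mathbb E\prod_lf_l(V^{(l)})=H(z_j)$.

Let $Y_j$ equal this product if at most $M-n$ replacements are requested, and $0$ otherwise. The number $R$ of replacements is $\mathrm{Bin}(mn,1-z_j)$. Hence $\mathbb Ee^R\le e^{\beta n}$ and $\Pr(R>M-n)\le\epsilon^C$.

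Given the replacement pattern, each list has law $Q^n$. Hölder's inequality, applied conditionally on the pattern, gives

$$|\mathbb EY_j-H(z_j)|\le\epsilon^CF,\qquad \|Y_j\|_2\le F.$$

**Conclusion.** Put $Y=\sum_j\mu_jY_j$, reusing the same $M$ samples at every node. Its bias is at most $(\epsilon/2+\epsilon^2)F\le\epsilon F$, and $\|Y\|_2\le\epsilon^{-C_1}F$. The construction does not depend on $Q$. ∎

### A.2 From Tests to the Decoder

A *test* is a $\{0,1\}$-valued function of $n$ responses to one prompt. Its acceptance probability is a function of that prompt. A *test polynomial* is a polynomial in acceptance probabilities, with degree $O(1)$ and sum of absolute coefficients $k^{O(1)}$. Neither the tests nor the coefficients may depend on the unknown model.

**Lemma 3 (Membership Polynomials).** *Suppose that $n\ge(1+\gamma/2)M^*$, or that $K\le A$ and $n\ge\gamma M^*/2$. For each fixed $B$, there are test polynomials $\psi_r$ with $|\psi_r-\chi_r|\le k^{-B}$ almost surely, for every $r$. The implied constants depend only on $A,B,\gamma$.*

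**Proof of Lemma 3.** Let $\bar v=s+\bar\xi$ be the mean of $n$ responses, and put $\tau=\sigma/\sqrt n$. Given the prompt, $\Pr(|\bar\xi_r|\ge y)\le2e^{-y^2/2\tau^2}$.

Let the test $\mathsf T_{r,h}$ accept when fewer than $K$ indices $t\ne r$ satisfy $|\bar v_t|>|\bar v_r|+h$.

**Step 1 (Amplification).** For odd $q$, the polynomial $\mathrm{Maj}_q(p)=\Pr(\mathrm{Bin}(q,p)>q/2)$ maps $[0,1]$ into itself. If $p$ is within $\eta$ of an endpoint, then $\mathrm{Maj}_q(p)$ is within $2^q\eta^{q/2}$ of that endpoint. A constant $q$ thus reduces an error $k^{-\Omega(1)}$ to any prescribed inverse power of $k$.

**Step 2 (The case $n\ge(1+\gamma/2)M^*$).** Set $h=\tau(\ell-\kappa)/2$ and $\Delta=1-\tau(\ell+\kappa)/2$. Then

$$1+h=\tau\ell+\Delta,\qquad 1-h=\tau\kappa+\Delta,\qquad \frac\Delta\tau=\frac{\sqrt n-\sqrt{M^*}}\sigma\ge\frac{\gamma\ell}{10}.$$

If $r\in J$ and $\mathsf T_{r,h}$ rejects, some $t\notin J$ has $|\bar\xi_t|+|\bar\xi_r|\ge1+h$. If $r\notin J$ and it accepts, some $t\in J$ has $|\bar\xi_t|+|\bar\xi_r|\ge1-h$.

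Separate the event $|\bar\xi_r|\ge\Delta/2$, and take a union bound over at most $k$ or $K$ indices, respectively. In both cases the error probability is at most

$$4e^{-\Delta^2/8\tau^2}\le4k^{-\gamma^2/400}.$$

Step 1 completes this case.

**Step 3 (Tests for bounded $K$).** Now $\tau^2\le4/(\gamma\log k)$. Put $\theta=\min_{t\in J}|s_t|$ and $h_0=8/\sqrt\gamma$. With probability at least $1-2/k$, we have $\|\bar\xi\|_\infty<h_0/2$. On this event, $\mathsf T_{r,h_0}$ accepts if $r\in J$ and rejects if $|s_r|\le\theta-2h_0$.

We also use the comparison test $\mathbf 1\{|\bar v_t|\ge|\bar v_r|+3/4\}$. Except with probability $4k^{-\gamma/512}$, it accepts if $|s_t|\ge|s_r|+1$ and rejects if $|s_t|\le|s_r|+1/2$.

For any fixed $B'$, the amplified acceptance probabilities are therefore within $k^{-B'}$ of numbers $\pi_r,c_{rt}\in[0,1]$ satisfying

$$\pi_r=\begin{cases}1,&r\in J,\\0,&|s_r|\le\theta-2h_0,\end{cases}\qquad c_{rt}=\begin{cases}1,&|s_t|\ge|s_r|+1,\\0,&|s_t|\le|s_r|+\frac12 .\end{cases}$$

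**Step 4 (Propagating membership downward).** Let $e_K$ be the elementary symmetric polynomial of degree $K$. Define

$$\psi_r^{(0)}=0,\qquad \psi_r^{(i+1)}=\pi_r\Big(1-e_K\big((c_{rt}\psi_t^{(i)})_{t\ne r}\big)\Big).$$

We claim that $\psi_r^{(i)}=\chi_r$ whenever $i\ge1$ and $|s_r|\ge\theta-(i-1)/2$.

If $r\in J$, then $c_{rt}=0$ for $t\notin J$, so at most $K-1$ arguments of $e_K$ are nonzero. Hence $\psi_r^{(i)}=1$ for all $i\ge1$. This also proves the claim for $i=1$.

Next let $r\notin J$ and $|s_r|\ge\theta-i/2$. If $c_{rt}\ne0$, then $|s_t|>\theta-(i-1)/2$, so $\psi_t^{(i)}=\chi_t$ by induction. The arguments of $e_K$ are thus exactly $K$ ones and otherwise zeros. Hence $\psi_r^{(i+1)}=0$, proving the claim.

At depth $i=\lceil4h_0\rceil+1$, every coordinate not covered by the claim has $\pi_r=0$. So $\psi_r^{(i)}=\chi_r$ for all $r$.

Since $K$ and the depth are bounded, this polynomial in $(\pi,c)$ has bounded degree and coefficient sum $k^{O(1)}$, independently of $B'$. It is therefore $k^{O(1)}$-Lipschitz on the unit cube in the maximum norm. Substitute the amplified acceptance probabilities, with $B'$ large enough. ∎

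**Proof of Theorem 1.**

**Step 1 (Moments in case (b)).** Take $n=\lceil(1+\gamma/2)M^*\rceil$, or $n=\lceil\gamma M^*/2\rceil$ for the bounded-$K$ statement. With $\beta=\gamma/4$, we have $M\ge(1+\beta)n+C\log k-2$.

Put $Z=1+\sigma+\|x\|_2+\|s\|_2$, so that $\mathbb EZ^4\le k^{5A}$. Besides $\mathbb Ex$, we need the expectations of

$$x\,s_r\chi_r,\qquad s_rs_t\chi_r\chi_t,\qquad s_r\chi_r .$$

Replacing $\chi$ by the polynomials of Lemma 3 changes each entry by $O(k^{-B}Z^2)$.

Apart from the observed factor $x$, each resulting monomial is a product of boundedly many conditional expectations. The functions involved are tests and at most two coordinates of the first response. Pad with constant functions so that every product has the same number $m$ of factors. The response coordinates have conditional $L^{2m}$ norm $O(Z)$.

Apply Proposition 1 to each monomial, conditionally on $x$. Choose $\epsilon=k^{-O(1)}$ so that $\epsilon$ times the coefficient sum is at most $k^{-B}$. The hypothesis on $M$ holds once $C$ is large enough. For each entry, this gives a statistic of one prompt with conditional bias $O(k^{-B}Z^2)$ and conditional second moment at most $k^{O(1)}Z^4$.

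Average over $k^{O(1)}$ prompts. By Chebyshev's inequality and a union bound, all entries are estimated within $k^{-B+3A}$ with probability at least $1-k^{-A}$.

**Step 2 (Inversion).** Substitute the estimates into Definition 1. The dimensions, the norms of the moments and $\|(\Sigma^{(0)}_{uu})^{-1}\|_{\rm op}$ are all $k^{O(A)}$. For large $B$, the estimated second-moment matrix is invertible, with inverse of norm at most $2k^A$. The identity $\widehat\Sigma^{-1}-\Sigma^{-1}=\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\Sigma^{-1}$ then bounds the total error by $k^{-B+O(A)}$. Taking $B$ to be a large multiple of $A$ proves (b).

**Step 3 (Splitting Gaussian responses).** Since $M\ge2$, each spare prompt supplies an exact $\mathcal N(0,\Gamma)$ draw, namely $(v_{i1}-v_{i2})/\sqrt2$. Let $M'=\lceil C'\log k\rceil$. For each retained prompt, let $\bar v$ be the mean of its $M$ responses. Take $M'$ unused draws $\eta_j$, with mean $\bar\eta$, and form

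$$v_j'=\bar v+\sqrt{M'/M}\,(\eta_j-\bar\eta),\qquad j\le M'.$$

Given the prompt, these vectors are jointly Gaussian with mean $s$ and

$$\mathrm{Cov}(v_j',v_l')=\mathbf 1\{j=l\}\,(M'/M)\,\Gamma .$$

They are thus $M'$ independent responses with scale $\sigma'=\sigma\sqrt{M'/M}\le k^{A+1}$. The ratio of the number of responses to the threshold is unchanged.

Let $C$ be the constant of case (b) for the parameters $(A+1,\gamma/2)$. With $C'=4C/\gamma$, the new responses satisfy the hypothesis of that case, including its bounded-$K$ version. This proves (a). ∎

## B Derivation of the Lower Bound

We construct two populations of signals. A distinguished coordinate is usually active in one and usually inactive in the other. The coordinates that decide this are hidden among many others.

### B.1 Two Populations with Matching Marginals

**Lemma 4 (Interpolation Weights).** *For each integer $U\ge1$, there are an integer $D\ge\sqrt U/10$ and a signed measure $\nu$ on $\{1,\dots,U\}$ such that $\|\nu\|_1\le16/15$ and $\sum_j\nu(j)p(j)=p(0)$ for every polynomial $p$ of degree less than $D$.*

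**Proof of Lemma 4.** Put $E=\lfloor\sqrt U/10\rfloor$ and $D=E+1$. Use the Lagrange weights at $0$ for the nodes $1$ and $100i^2$, $1\le i\le E$. Then

$$|\nu(100i^2)|=\frac1{100i^2-1}\cdot\frac{2(E!)^2}{(E-i)!\,(E+i)!}\le\frac2{99i^2}.$$

These absolute values sum to at most $\pi^2/297<1/30$. Since $\nu$ has total mass $1$, we get $\|\nu\|_1\le1+2/30$. ∎

A *profile* is a vector of $k$ nonnegative integer levels. Coordinate 1, the *pivot*, has level 1. There are $n$ variable coordinates, called *slots*, and the others form a fixed *background*. For $1\le j\le U$, we define profile laws $I_j$ (pivot active) and $O_j$ (pivot inactive) in one of two ways.

**Construction I.** Let $U\le\lceil K/2\rceil$ and $n=2U-1$. The background has $K-U$ coordinates at level 2 and $k-K-U$ at level 0. The slots are arranged uniformly, with these counts:

| | Level 2 | Level 1 | Level 0 |
|---|---|---|---|
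| $I_j$ | $U-j$ | $j-1$ | $U$ |
| $O_j$ | $U$ | $j-1$ | $U-j$ |

Under $I_j$, exactly $K$ coordinates are nonzero. Under $O_j$, exactly $K$ have level 2. Both laws therefore have margin 1.

**Construction II.** Let $n=U$. The background has $K-1$ coordinates at level $U+1$ and $k-K-U$ at level 0. Under $I_j$, all slots have level 0. Under $O_j$, choose $j$ slots uniformly. A chosen slot $i$ has level $i+1$, and the other slots have level 0. The $K$th largest coordinate is the pivot or the highest chosen slot, respectively. The margin is again at least 1.

**Lemma 5 (Matching Marginals).** *In either construction, there are profile laws $\Pi_+$ and $\Pi_-$ with margin 1 that agree on every set of fewer than $D$ slots. Their probabilities $p_\pm$ of an active pivot satisfy $p_++p_-=1$ and $p_+-p_-\ge15/16$.*

**Proof of Lemma 5.** Fix a pattern on fewer than $D$ slots. Its probabilities under $I_j$ and $O_j$ are polynomials in $j$ of degree less than $D$, given by falling factorials of the counts.

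These polynomials agree at $j=0$. In Construction I, both count vectors formally become $(U,-1,U)$. In Construction II, both describe the all-zero assignment. By Lemma 4, $\sum_j\nu(j)(I_j-O_j)$ gives the pattern mass zero.

Split $\nu=\nu_+-\nu_-$ into positive and negative parts, and set

$$\Pi_\pm=\|\nu\|_1^{-1}\sum_j\big(\nu_\pm(j)I_j+\nu_\mp(j)O_j\big).$$

The marginals agree, $p_++p_-=1$, and $p_+-p_-=1/\|\nu\|_1$. ∎

### B.2 Hiding a Slot

Let $R_\mu$ be the law of a uniformly shuffled list of independent draws: $b_0$ from $\mathcal N(0,1)$, $b_1$ from $\mathcal N(2a,1)$, and one from $\mathcal N(\mu,1)$. Here $a>0$.

**Lemma 6 (Hiding).** *Fix $0<\zeta\le1/4$ and suppose $b_0\ge k^{1-\zeta^2/4}$. For large $k$, we have $\mathrm{TV}(R_\mu,R_0)\le k^{-\zeta^2/8}$ in each of these cases:*

*(i) $0\le\mu\le(1-\zeta)\ell$;*

*(ii) $\mu=2a\le(1-2\zeta)\ell+\kappa$ and $b_1+1\ge Kk^{-\zeta^2/4}$.*

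**Proof of Lemma 6.**

**Step 1 (Clones).** Suppose $F=qG+(1-q)F'$ for probability laws $F,G,F'$ and $q\le1/2$. Compare a shuffled list of $b+1$ draws from $F$ with a shuffled list of $b$ draws from $F$ and one from $G$.

Both lists are generated in the same way from their number of $F'$-draws. These numbers are $\mathrm{Bin}(b+1,1-q)$ and $\mathrm{Bin}(b,1-q)$. By unimodality, their total variation distance is at most the largest point probability of the latter, which is $O((bq)^{-1/2})$. Adding independent draws and reshuffling cannot increase this distance.

**Step 2 (Case (i)).** Put $t=(1-\zeta/2)\ell$, and let $G$ be $\mathcal N(\mu,1)$ conditioned on $(-\infty,t]$. Conditioning changes the law by at most $k^{-\zeta^2/4}$ in total variation. The density of $G$ relative to $\mathcal N(0,1)$ is at most

$$2e^{\mu t-\mu^2/2}\le2e^{t^2/2}\le2k^{1-\zeta/2}.$$

Step 1 applies with $b_0q\ge k^{\zeta/4}/2$. The total distance is at most $k^{-\zeta^2/4}+O(k^{-\zeta/8})$, which suffices.

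**Step 3 (Case (ii)).** Put $t=(1-\zeta)\ell$. By case (i), we may assume

$$0<2a-t\le\kappa-\zeta\ell .$$

Then $K>k^{\zeta^2}$, so $b_1\ge Kk^{-\zeta^2/4}/2$. Also $(\kappa-\zeta\ell)^2\le\kappa^2-\zeta^2\ell^2$.

Let $G$ be uniform on $[t,t+1/\ell]$. For $0\le y_0\le\ell$, the standard normal density is at least $e^{-y_0^2/2}/12$ on $|y|\le y_0+1/\ell$. Hence, as measures, $\mathcal N(0,1)\ge q_0G$ and $\mathcal N(2a,1)\ge q_1G$, where

$$q_0=\frac{k^{-(1-\zeta)^2}}{12\ell},\qquad q_1=\frac{k^{\zeta^2}}{12\ell K}.$$

Both weights are at most $1/2$, and both $b_0q_0$ and $b_1q_1$ exceed $k^{\zeta^2/2}$. By Step 1, $R_0$ and $R_{2a}$ are each within $O(k^{-\zeta^2/4})$ of the list whose extra draw comes from $G$. ∎

### B.3 Proof of Theorem 2

**Step 1 (Parameters).** Put

$$\zeta=\gamma/4,\qquad \lambda=\sqrt{M^*/M},\qquad a=\frac{\sqrt M}\sigma=\frac{\ell+\kappa}{2\lambda},\qquad U_0=\lfloor k^{\zeta^2/32}\rfloor .$$

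The hypothesis on $M$ gives $1/\lambda\le1-2\zeta$.

If $\lambda\le4K$, use Construction I with $U=\min(\lceil K/2\rceil,U_0)$. Otherwise, use Construction II with $U=\min(\lfloor\lambda/4\rfloor,U_0)$. Take $c=\zeta^2/1000$. In both cases, $U\ge W/8$.

Draw a profile from $\Pi_\pm$, shuffle its non-pivot coordinates uniformly, and call the result $\theta$. Let $Q_\pm$ be the law of $a\theta+\mathcal N(0,I_k)$.

**Step 2 (One block per slot).** Assign to each slot its own $b_0=\lfloor(k-K-U)/n\rfloor$ background coordinates of level 0. Since $K\le k/2$ and $n\le2U_0$, we have $b_0\ge k^{1-\zeta^2/4}$.

In Construction I, also assign each slot $b_1=\lfloor(K-U)/n\rfloor$ background coordinates of level 2. Then

$$b_1+1\ge\frac K{2n}\ge Kk^{-\zeta^2/4},\qquad a\le(1-2\zeta)\ell,\qquad 2a\le(1-2\zeta)\ell+\kappa .$$

In Construction II, take $b_1=0$. Every slot mean is then at most $(U+1)a\le\ell/2$.

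Lemma 6 thus applies to every possible slot level. Each shuffled block has a law within $\eta=k^{-\zeta^2/8}$ of $R_0$.

**Step 3 (Cancellation).** Given slot levels $t_1,\dots,t_n$, the joint law of the shuffled blocks is

$$\bigotimes_{i\le n}\big(R_0+(R_{at_i}-R_0)\big).$$

Expand this product and integrate against $\Pi_+-\Pi_-$. By Lemma 5, all terms with fewer than $D$ difference factors vanish. After integration, a term with $i$ difference factors has $L^1$ norm at most $2(2\eta)^i$.

Appending the pivot and unused background coordinates, and shuffling all non-pivot coordinates, produces $Q_\pm$. Since $2n\eta\le4k^{-3\zeta^2/32}$ and $D\ge\sqrt{W/800}$,

$$\mathrm{TV}(Q_+,Q_-)\le\sum_{i\ge D}(2n\eta)^i\le k^{-\zeta^2D/16}\le k^{-2c\sqrt W}.\tag{1}$$

**Step 4 (Opposite decoders).** Fix a hypothesis $\omega\in\{\pm1\}$. Draw a uniform sign $\beta$, a shuffled profile $\theta$ from $\Pi_\beta$, and independent uniform signs $\epsilon_1,\dots,\epsilon_k$. Define the signal and a scalar label by

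$$s_r=\epsilon_r\theta_r,\qquad X=\omega\beta\epsilon_1 .$$

The random signs give $\mathbb Eu^{(0)}=0$ and make $\Sigma^{(0)}_{uu}$ diagonal. Its first diagonal entry is $(p_++p_-)/2=1/2$. By symmetry, each other diagonal entry is at least $(K-\frac12)/(k-1)\ge K/(2k)$. Moreover,

$$\mathbb E[Xu^{(0)\top}]\,(\Sigma^{(0)}_{uu})^{-1}=\omega(p_+-p_-)\,e_1^\top .\tag{2}$$

Generate $M$ responses with $\mathcal N(0,\sigma^2I)$ artifacts, and let $\bar v$ be their mean. Given $\beta$, the vector $Y=(a\epsilon_r\bar v_r)_r$ has law $Q_\beta$. The pair $(\beta,Y)$ is independent of the signs $\epsilon$, and the residuals $v_j-\bar v$ are independent of all these variables.

The label and responses are therefore a randomized function of $(\omega\beta,Y)$ that does not depend on $\omega$. Their laws under the two hypotheses are at distance at most $\mathrm{TV}(Q_+,Q_-)$. By (1), the distance for $N$ independent records is at most $k^{-c}\le0.1$.

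**Step 5 (Making the signal a function of the prompt).** Draw a table of $T$ independent copies $(X^{(i)},s^{(i)})$. In the model defined by this table, the prompt is uniform on the $T$ distinct points $(X^{(i)},i/T)$, and the $i$th point has signal $s^{(i)}$. Every such model satisfies Assumptions 1 and 2, and $\|s\|_2^4\le k^2(U+1)^4\le k^3$.

Let $T\to\infty$ with $k$ and $N$ fixed. The table's moments converge in probability to those of Step 4, and the second row of $\Sigma^{(0)}_{xu}$ converges to zero. By (2), for large $T$ the table satisfies

$$\lambda_{\min}(\Sigma^{(0)}_{uu})\ge\frac K{4k},\qquad \|L^{(0)}\|_{\rm op}\le1.1,\qquad \omega L^{(0)}_{11}\ge0.9\tag{3}$$

with probability at least $0.99$.

Also take $T\ge100N^2$. The $N$ sampled indices are then distinct with probability at least $0.99$. Given distinct indices, and averaging over the table, the records are independent copies from Step 4. The two laws of the complete data are therefore at distance at most $0.11$.

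**Conclusion.** Choose $\omega$ uniformly. Every estimator has $\Pr(\omega\widehat L_{11}\le0)\ge(1-0.11)/2$. With probability at least $0.43$, this event and (3) both hold, and then $|\widehat L_{11}-L^{(0)}_{11}|\ge0.9$. Hence some table satisfying (3) makes the estimator err by at least $0.9$ with probability at least $0.4$. ∎

**Remark 1 (The Remaining CARP Assumptions).** Lu et al. also require sub-Gaussian noisy codes with a positive definite second moment. For $\sigma\le k^A$, both hold here with polynomial constants. The first follows from $\|u\|_2\le\|s\|_2+\|\xi\|_2$. For the second, sign symmetry makes $\mathbb E[uu^\top]$ diagonal in Step 4. All levels are at most $2\ell\sigma$. Each coordinate therefore has the largest modulus, and modulus at least 1, with probability $k^{-O(1)}$. The resulting eigenvalue bound passes to large tables as in Step 5.

**Remark 2 (Overcomplete Encoders).** The choice $P=I$ is not essential. Suppose $d\le k=O(d)$ and $K\le d/4$, as in CARP, where $k=32d$. Take $k'=\lfloor d/2\rfloor$ standard basis rows. Add $k-k'$ distinct rows $(e_i+e_j)/\sqrt2$ supported on the remaining coordinates.

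Draw half of the prompts from the construction on the first $k'$ rows. Give the others label 0. Their artifact-free response embedding is twice a randomly signed sum of $K-1$ non-pivot basis rows and one uniformly chosen added row.

Distinct added rows have inner product at most $1/2$, so the margin is at least 1. The matrix $\Sigma^{(0)}_{uu}$ of Step 4 stays diagonal with entries $\Omega(1/k)$, and (2) is unchanged. Since $\log k'\sim\log k$, the lower bound holds at the same threshold, with a smaller $c$.
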